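# Beyond random regular measurements: Capacity at low distortion and the limits of computable bounds

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study how many sparse, noisy measurements are needed to reconstruct an i.i.d. vector to within Hamming distortion $D$, over finite alphabets. Narayanaswamy, Negi and Khosla bounded the measurement capacity $C(D)$ from below using random regular networks. We optimize over networks instead. For every model in which arbitrarily small distortion is attainable, we construct regular networks of rate $(\chi-o(1))/\log(1/D)$ as $D\to0$, where $\chi$ is a supremum of local testing exponents. To first order this is never worse than the random ensemble under any decoder, and it can be better by an arbitrarily large factor. A converse for all networks matches it within a factor of two, and matches it exactly for arbitrary measurement functions with symmetric or erasure noise. At fixed distortion we show that no algorithm approximates the capacity within a constant factor over all models. The capacity remains uncomputable when each measurement reads three inputs.

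## I. INTRODUCTION

Group testing, sensor networks and sparse-graph coding all ask for a discrete vector to be recovered from observations that each involve few of its entries. Rachlin, Negi and Khosla [2] treated this as a capacity problem. Narayanaswamy, Negi and Khosla [1] considered *location-regular* networks, in which all inputs are measured equally often. Their Theorem 1.1 is a single-measurement lower bound on capacity, obtained by averaging over random regular networks.

Later work gave sharper analyses of random ensembles. Coja-Oghlan et al. [3] found the mutual information under symmetry and convexity assumptions. Kumar et al. [4] showed that spatial coupling brings belief propagation to the potential threshold of binary linear codes. For noisy group testing at constant prevalence, Hintze et al. [5] found the sharp threshold for exact recovery over all designs. For general measurement functions, these results leave open how much the best network gains over a random one, and whether its rate has a formula.

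In our model, $k$ inputs are drawn i.i.d. from $P$. Each of $n$ measurements reads a tuple $z$ of $c$ inputs and returns $y$ with probability $W(y|z)$. The rate is $R=k/n$. We write $C(D)$ for the capacity of location-regular networks, $\bar C(D)$ for that of all networks, and $C_{\rm rand}(D)$ for that of the ensemble of [1] under the best decoder. No averaging argument over that ensemble can give more than $C_{\rm rand}(D)$.

For an input $i$ of a finite network $H$, values $v\ne v'$ and $0<s<1$, put

$$E_i(v,v',s)=-\log \mathbb E\prod_{a\ni i}\sum_y W(y|Z_a^{v})^{1-s}\,W(y|Z_a^{v'})^{s}.\tag{1}$$

Here $Z_a^v$ is the tuple read by measurement $a$ when input $i$ is set to $v$, and the expectation is over the other inputs. If $H$ has $n_H$ measurements, define

$$\chi(H)=\min_{v\ne v'}\ \sup_{0<s<1}\ \frac1{n_H}\sum_iE_i(v,v',s),\qquad \chi=\sup_H\chi(H)\in[0,\infty].$$

Let $\chi_1$ be the value of $\chi(H)$ for one measurement on $c$ distinct inputs.

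Two conditions are defined in Section II. *Identifiability* is necessary for arbitrarily small distortion to be attainable. *Balance* holds, for example, for every measurement function followed by $q$-ary symmetric or erasure noise.

**Theorem 1.1: Capacity at low distortion.** Every identifiable model satisfies

$$\chi\le\liminf_{D\to0}C(D)\log\frac1D\le\limsup_{D\to0}\bar C(D)\log\frac1D\le2\chi .$$

If the model is also balanced, then

$$\lim_{D\to0}C(D)\log\frac1D=\lim_{D\to0}\bar C(D)\log\frac1D=\chi .$$

The random ensemble satisfies $\limsup_{D\to0}C_{\rm rand}(D)\log(1/D)\le\chi_1\le\chi$. The ratio $\chi/\chi_1$ is unbounded, even for uniform binary inputs, $c=2$ and binary symmetric noise.

**Theorem 1.2: No computable bound is tight.** Fix a rational $\varepsilon\in(0,1/2)$. From a Turing machine $\mathcal M$ one can compute two models, both with uniform inputs and noiseless measurements, with the following properties.

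(a) In the first, $C(\varepsilon)\ge1$ if $\mathcal M$ halts, and $\bar C(1-\varepsilon)\le\varepsilon$ otherwise. Here $c$ depends on $\mathcal M$ and $\varepsilon$.

(b) In the second, $c=3$. We have $C(\varepsilon)\ge1$ if $\mathcal M$ halts, and $C(1-\varepsilon)\le3/4$ otherwise.

Consequently, let $C_{LB}$ be any lower bound on $\bar C(1-\varepsilon)$ that can be computed from the model to arbitrary precision. Then some model has $C_{LB}\le2\varepsilon$ and $C(\varepsilon)\ge1$.

**Interpretation of the results:** The quantity (1) measures how well one input can be tested when all others are known. In a random network its factors are independent. A designer can overlap measurements so that one is informative precisely when another is not, and this is a source of gain that random networks miss. For balanced models, regularity costs nothing to first order.

The constant $\chi$ is a supremum over networks, and we evaluate it only in the cases of Section IV. Theorem 1.2 shows that at fixed distortion a search over networks cannot be replaced by any computable expression. Its models have very large alphabets.

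The two-stage decoder and genie converse behind Theorem 1.1 follow a known pattern, used in [5] and in community detection [6]. Balance extends the pairwise reversibility of Shannon, Gallager and Berlekamp [7]. Theorem 1.2 rests on the undecidability of subgroup tests [8], [9]. Uncomputability is known for other capacities [10]–[12], and [11] also works by extracting a finite action.

Section II describes the model. Section III contains the main proofs. Section IV gives examples, one of which proves the last assertion of Theorem 1.1.

## II. MODEL DESCRIPTION

### A. Problem Statement

**Model:** The alphabets $\mathcal V$ and $\mathcal Y$ are finite, $|\mathcal V|\ge2$, and $P_{\min}=\min_vP(v)>0$. A measurement function $\Psi$ followed by noise gives $W(y|z)=P_{Y|X}(y|\Psi(z))$. Logarithms are natural.

A network is a list of $n\ge1$ ordered $c$-tuples of inputs. As in [1], a tuple may repeat an input. Outputs are independent given the inputs. The degree of an input is its number of occurrences. A network is location-regular if all degrees equal some $d$, in which case $R=c/d$. The socket ensemble of [1] matches the $dk$ input sockets to the $cn$ measurement sockets uniformly at random.

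**Decoder:** The decoder knows the network and its outputs. It fails if at least a fraction $D$ of its estimates are wrong. A rate $R$ is achievable if the failure probability tends to zero along some sequence of networks of rate at least $R$ with $k\to\infty$. Capacities are suprema of achievable rates, with $\sup\emptyset=0$. For $C_{\rm rand}$, the degree is fixed and the failure probability is averaged over the ensemble.

**Analysis:** Let $\Delta(G)$ be the least expected fraction of wrong estimates on a finite network $G$. We use two facts.

- If $\Delta(G)<D$, then disjoint copies of $G$ achieve the rate of $G$. By Hoeffding's inequality, their failure probability is exponentially small.
- Along any sequence that achieves distortion $D$, we have $\Delta(G)\le D+o(1)$.

### B. Two Conditions

A model is *identifiable* if, for every $\eta>0$, some input of some network can be estimated with error probability at most $\eta$. This holds if any two values give different output laws in some position, the other positions being random. In that case one places the input in many measurements with fresh partners.

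A model is *balanced* if for every $v\ne v'$ there is an $s\in(0,1)$ such that

$$\sum_yW(y|z)^{1-s}W(y|z')^{s}\log\frac{W(y|z')}{W(y|z)}=0\tag{2}$$

whenever $z'$ is obtained from $z$ by changing some entries from $v$ to $v'$. The sum is over outputs for which both probabilities are positive.

For any $\Psi$ with $q$-ary symmetric or erasure noise, (2) holds with $s=1/2$. A monotone Boolean $\Psi$ with strictly positive noise laws $W_0,W_1$ is also balanced. For $(v,v')=(0,1)$, take an interior minimizer $s$ of $\sum_yW_0(y)^{1-s}W_1(y)^s$, and for $(1,0)$ take $1-s$.

## III. ANALYSIS

**Outline:** Sections III-A and III-B prove the bounds of Theorem 1.1. Section III-C turns the halting problem into a question about overlaps between measurements. Sections III-D and III-E build measurement functions that detect these overlaps.

### A. Achievability

Assume $\chi>0$. Fix a network $H$ with input set $\mathbb Z_m$, and fix $0<\chi'<\chi(H)$. For each pair $v\ne v'$, fix $s$ with $\sum_iE_i(v,v',s)>n_H\chi'$.

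Let $Q_{i,v}$ be the joint law of the outputs and the other inputs of $H$, given that input $i$ equals $v$. Then

$$\sum Q_{i,v}^{1-s}Q_{i,v'}^s=e^{-E_i(v,v',s)}.$$

By continuity there is an $\eta>0$ such that

$$\prod_{i\in\mathbb Z_m}\sum\tilde Q_{i,v}^{1-s}\tilde Q_{i,v'}^{s}\le e^{-n_H\chi'}\qquad(v\ne v')\tag{3}$$

whenever each $\tilde Q_{i,v}$ is within total variation $m\eta$ of $Q_{i,v}$.

**A coarse network:** Take a network with inputs $\mathbb Z_{k_0}$ and $n_0$ measurements in which some input has error probability at most $\eta$. Superimpose its $k_0$ cyclic shifts. The result $G_0$ is regular of degree $cn_0$, and every one of its inputs has error probability at most $\eta$.

**The construction:** Let $L=mt$ for an integer $t\ge1$. The inputs of $G$ are the pairs $(u,x)\in\mathbb Z_{k_0}\times\mathbb Z_m^L$. For each $x$, place a copy of $G_0$ on $\mathbb Z_{k_0}\times\{x\}$.

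For each $l\le L$, place a copy of $H$ on every line obtained by varying $x_l$ alone. In that copy, $(u,x)$ plays the role of input $x_1+\dots+x_L+l \pmod m$. Every input plays each role exactly $t$ times. Hence $G$ is location-regular, with $1/R=n_0+tn_H$.

**Decoding:** First decode every copy of $G_0$. For a given input $(u,x)$, let $O_l$ consist of the outputs of its $l$th copy of $H$ and the coarse estimates of its $m-1$ partners in that copy.

All these partners lie in different copies of $G_0$, and none lies in the copy containing $(u,x)$. So $O_1,\dots,O_L$ are independent given the value $v$ of $(u,x)$. The law of $O_l$ is within total variation $m\eta$ of $Q_{i,v}$, where $i$ is the role played in direction $l$.

Estimate $v$ from $O_1,\dots,O_L$ by maximum likelihood. The Chernoff bound, the union bound and (3) give

$$\Delta(G)\le|\mathcal V|\,e^{-tn_H\chi'}.$$

Therefore $1/C(D)\le\log(1/D)/\chi'+O(1)$. Since $\chi'$ can be taken arbitrarily close to $\chi$, the lower bound of Theorem 1.1 follows. ∎

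### B. Converse bounds

Let $G$ be any network of rate $R$, and let $(v,v')$ attain the minimum in $\chi(G)$. Even a decoder that is told all other inputs errs at input $i$ with probability at least

$$P_{\min}\sum\min(Q_{i,v},Q_{i,v'}).$$

**General models:** By Cauchy–Schwarz, $\sum\min(Q,Q')\ge\frac12(\sum\sqrt{QQ'})^2$. Averaging over $i$ and applying Jensen's inequality gives

$$\Delta(G)\ge\tfrac12P_{\min}\,e^{-2\chi(G)/R}.\tag{4}$$

**Balanced models:** Take $s$ from (2). Let $\Lambda$ be the largest absolute log-ratio of two positive entries of $W$. Condition on all inputs other than $i$, and let $Q,Q'$ be the laws, under $v$ and $v'$, of the outputs of the measurements containing $i$.

Put $f=\sum Q^{1-s}Q'^s$. If $f>0$, consider $\ell=\log(Q'/Q)$ under the product law $Q^{1-s}Q'^s/f$. By (2), it is a sum of independent centered terms bounded by $\Lambda$. There are at most $d_i$ terms, where $d_i$ is the degree of $i$. Thus

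$$\sum\min(Q,Q')=f\,\mathbb E\min(e^{-s\ell},e^{(1-s)\ell})\ge f e^{-\mathbb E|\ell|}\ge fe^{-\Lambda\sqrt{d_i}}.$$

The final bound also holds when $f=0$. The mean of $f$ over the other inputs is $e^{-E_i(v,v',s)}$, and the average degree is $c/R$. Jensen's inequality now gives

$$\Delta(G)\ge P_{\min}\exp\Big(-\chi(G)/R-\Lambda\sqrt{c/R}\Big).\tag{5}$$

If $\chi<\infty$, then (4) forces achievable rates to zero as $D\to0$. Taking logarithms in (4) and (5) gives the upper bounds $2\chi$ and $\chi$. If $\chi=\infty$, there is nothing to prove.

**The random ensemble:** Assume $\chi_1<\infty$. Fix $d$ and let $k\to\infty$. With probability tending to one, a given input lies in $d$ measurements whose other inputs are all distinct. Its positions in them are asymptotically independent and uniform.

A decoder that is told the other inputs therefore sees $d$ independent copies of $(J,Z_{-J},Y)$, where $J$ is a uniform position. By Chernoff's theorem on Bayesian testing [13], its limiting error probability is at least $e^{-d(\kappa+o(1))}$ as $d\to\infty$, where

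$$\kappa=\min_{v\ne v'}\sup_s\Big(-\log\frac1c\sum_{j=1}^ce^{-E_j(v,v',s)}\Big)\le\frac{\chi_1}{c}.$$

Here $E_j$ refers to a single measurement, and the inequality is Jensen's. The error probability is positive for every $d$, so $d\to\infty$ as $D\to0$. Since $R=c/d$, the bound on $C_{\rm rand}$ follows. ∎

### C. Certificates and finite actions

Let $F$ be the free group on $g_0,\dots,g_{h-1}$, and let $B_j$ be the set of words of length at most $j$. An action of $F$ on a finite set is a choice of $h$ permutations, which we write on the right. Given $p\ge1$ and a family $\mathcal A$ of subsets of $B_p$, call a point $x$ *good* if $\{w\in B_p:xw=x\}\in\mathcal A$, and *bad* otherwise.

**Theorem 3.1** (Bowen, Chapman, Lubotzky and Vidick [8, Theorems 7.3 and 7.4], [9, Theorem 1.1]). From a Turing machine $\mathcal M$ one can compute $h$, $p$, $\mathcal A$ and a rational $\lambda\in(0,1]$ with the following properties. If $\mathcal M$ halts, some nonempty finite action has only good points. Otherwise, at least a fraction $\lambda$ of the points of every finite action are bad.

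In the language of [8], a good point is one whose stabilizer passes every challenge of positive probability in the subgroup test. The fraction of good points is at most the value of the action against the test.

**Certificates:** Let $r\ge p$, and consider networks with $c=|B_r|$ whose positions are indexed by $B_r$. A *certificate* is a map $\varphi$ from $B_{2r}$ to the inputs such that, for all $u,u'\in B_r$:

- (C1) the tuple $(\varphi(uw))_{w\in B_r}$ is a measurement;
- (C2) if $\varphi(u)=\varphi(u')$, then $\varphi(uw)=\varphi(u'w)$ for all $w\in B_r$;
- (C3) $\{w\in B_p:\varphi(uw)=\varphi(u)\}\in\mathcal A$.

We then call $\varphi(1)$ *certified*. Each measurement in (C1) contains $\varphi(1)$, in position $u^{-1}$. So certification of an input depends only on the measurements that contain it. It is preserved by adding measurements and by renaming inputs injectively.

A finite action $X$ defines a network $G_X$ with one measurement $(xw)_{w\in B_r}$ for each $x\in X$. This network is location-regular of rate one. If all points are good, then $\varphi(u)=xu$ certifies $x$, for every $x$.

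The next lemma covers arbitrary networks. It uses the pigeonhole idea of Morse and Hedlund [14]: if there are few patterns at every scale, then at some scale almost all of them extend uniquely.

**Lemma 3.2.** Let $0<\gamma<1$, $N=\lceil 8|B_p|/(\gamma\lambda)\rceil$ and $r=Np$. If $\mathcal M$ does not halt, a network with $n$ measurements has at most $\gamma n$ certified inputs.

*Proof.* Suppose it has more. For a certificate $\varphi$, let $\varphi_{u,j}$ be the map $w\mapsto\varphi(uw)$ on $B_j$. For $j\le r$, put

$$X_j=\{\varphi_{u,j}:\ \varphi\text{ a certificate},\ u\in B_j\}.$$

Then $|X_0|>\gamma n$, and $|X_j|\le n$ by (C1). For $j\le r-p$, every element of $X_j$ extends to an element of $X_{j+p}$. Hence some $j\in\{0,p,\dots,r-p\}$ satisfies

$$0\le e:=|X_{j+p}|-|X_j|\le n/N.$$

Let $X$ consist of the elements of $X_j$ with exactly one extension in $X_{j+p}$. Then $|X|\ge|X_j|-e\ge\gamma n/2$. The number of elements of $X_{j+p}$ whose restriction lies outside $X$ is $|X_{j+p}|-|X|\le2e$.

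*An action on $X$.* For each generator $g$, draw a $g$-edge from $\varphi_{u,j}$ to $\varphi_{ug,j}$ whenever $u,ug\in B_{j+p}$ and both maps lie in $X$. The source of the edge determines its unique extension $\varphi_{u,j+p}$, which determines the target. In the same way the target determines the source. So the $g$-edges form a partial bijection, and we extend it to a permutation of $X$.

*Most points are good.* For each $\xi\in X$, fix a representation $\xi=\varphi_{u,j}$ with $u\in B_j$. For fixed $w\in B_p$, the map $\xi\mapsto\varphi_{uw,j+p}\in X_{j+p}$ is injective, because $\xi(w')=\varphi_{uw,j+p}(w^{-1}w')$. Therefore all but at most $2e|B_p|$ points $\xi$ satisfy $\varphi_{uw,j}\in X$ for every $w\in B_p$.

For such a point, induction on word length gives $\xi w=\varphi_{uw,j}$ for $w\in B_p$. If $\xi w=\xi$, evaluation at $1$ gives $\varphi(uw)=\varphi(u)$. The converse follows from (C2). So $\xi$ is good by (C3).

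The fraction of bad points is thus at most $4|B_p|/(N\gamma)\le\lambda/2$. This contradicts Theorem 3.1. ∎

### D. Proof of Theorem 1.2(a)

Apply Lemma 3.2 with $\gamma=\varepsilon^2/4$, and set $c=|B_r|$. Put $d_0=\lceil4c/\varepsilon^2\rceil$, and choose an integer $T\ge4((cd_0)^2+1)/\varepsilon$.

**The model:** Regard each set $\Gamma\subseteq[T]^c$ as a network on $[T]=\{1,\dots,T\}$. Let $\mathcal I$ be the set of pairs $(t,\Gamma)$ such that $t$ is not certified in $\Gamma$. This set is finite and computable.

An input symbol consists of a *tag* in $[T]$ and one *coordinate* in $\mathbb Z_T$ for each element of $\mathcal I$. All these components are independent and uniform. A measurement outputs the tuple $\tau$ of tags that it reads. For an argument with tag $t$, it also outputs every coordinate except those indexed by a pair $(t,\Gamma)$ with $\tau\in\Gamma$.

**Which inputs are recovered:** Consider an input $i$ of degree between $1$ and $d_0$. Let $t_i$ be its tag, and let $\Gamma_i$ be the set of tag tuples of the measurements containing it. Its unrevealed coordinates are exactly those indexed by $(t_i,\Gamma)\in\mathcal I$ with $\Gamma\supseteq\Gamma_i$. Since certification is monotone, such a coordinate exists if and only if $t_i$ is not certified in $\Gamma_i$.

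With probability at least $1-(cd_0)^2/T$, distinct inputs in these measurements have distinct tags. On that event, $t_i$ is certified in $\Gamma_i$ exactly when $i$ is certified in the network. An unrevealed coordinate remains uniform given all tags and outputs.

So a certified input of degree at most $d_0$ has error probability at most $\varepsilon/4$. An uncertified one has error probability at least $1-\varepsilon/4$ under every decoder. The latter bound also holds at degree zero.

**The two cases:** If $\mathcal M$ halts, take an action $X$ with only good points. The network $G_X$ has degree $c\le d_0$ and all its inputs are certified. Hence $\Delta(G_X)\le\varepsilon/4$ and $C(\varepsilon)\ge1$.

Otherwise, let $G$ be any network with $n\le k/\varepsilon$. At most $\gamma n\le\varepsilon k/4$ inputs are certified. At most $cn/d_0\le\varepsilon k/4$ inputs have degree above $d_0$. Hence $\Delta(G)\ge1-3\varepsilon/4$, and $\bar C(1-\varepsilon)\le\varepsilon$. This proves (a).

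For the last assertion of the theorem, note that $C_{LB}\le\varepsilon$ on the models of nonhalting machines. If $C_{LB}>2\varepsilon$ held on the models of all halting machines, then computing it to precision $\varepsilon/3$ would decide halting. ∎

### E. Proof of Theorem 1.2(b)

Now let $c=3$, and consider regular networks of degree three. Two inputs are adjacent if they share a measurement. Apply Lemma 3.2 with $\gamma=\varepsilon/(2h)$, and put $\rho=h+4rh$.

**A local test:** Call an input *proper* if it occurs exactly once in each position. Read a measurement as $(x,x\alpha,x\beta)$. This defines partial bijections $\alpha,\beta$ between proper inputs, which we extend to permutations of all inputs. Setting $\iota(g_j)=\alpha^j\beta\alpha^{-j}$ gives an action of $F$.

Call $x$ *accepted* if both of the following hold:

- every input within distance $\rho$ of $x$ is proper;
- for some $0\le j<h$, the map $u\mapsto x\alpha^{-j}\iota(u)$ on $B_{2r}$ satisfies (C2) and (C3).

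The *view* of $x$ is the rooted network $(U,\Gamma)$, where $U$ is the set of inputs within distance $\rho$ and $\Gamma$ lists the measurements meeting $U$. The words above have length at most $\rho$, so acceptance depends only on the view.

Suppose $\mathcal M$ does not halt. If $x$ is accepted, then some $x\alpha^{-j}$ is certified in the rate-one network of the action $\iota$. By Lemma 3.2, at most $h\gamma k=\varepsilon k/2$ inputs are accepted.

Suppose $\mathcal M$ halts, and let $X$ have only good points. On $X\times\mathbb Z_h$, set $(x,j)\alpha=(x,j+1)$ and $(x,j)\beta=(xg_j,j)$. Under $\iota$, the layer $X\times\{0\}$ is a copy of $X$. Hence every input of the resulting degree-three network $G^*$ is accepted.

**The model:** Put $A=7^{\rho+1}$, which bounds the number of inputs in a view. Choose an integer $T\ge8\cdot49^A/\varepsilon$.

List all rooted networks $(U,\Gamma)$ of the form of a view whose inputs are named by distinct tags in $[T]$ and whose root is not accepted. We require degree three on $U$ and degree at most three elsewhere. This list is finite and computable. An input symbol is a uniform tag together with an independent uniform coordinate in $\mathbb Z_T$ for each member of the list.

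A measurement outputs its tag tuple $\tau$. For each index $(U,\Gamma)$, it treats the corresponding vector of three coordinates as follows.

- If $\tau\notin\Gamma$, it outputs the vector.
- If $\tau\in\Gamma$, it outputs the vector modulo multiples of $(\mathbf 1\{\tau_j\in U\})_{j=1}^3$.

For a given input $x$, the tags within distance $A$ are distinct with probability at least $1-\varepsilon/8$. We argue on this event.

**Unaccepted inputs are lost:** If $x$ is not accepted, its tagged view indexes a coordinate. Adding a constant to this coordinate at every input within distance $\rho$ of $x$ changes no output. So $x$ is guessed correctly with conditional probability at most $1/T$.

If $\mathcal M$ does not halt, every regular network of degree three therefore has $\Delta\ge1-3\varepsilon/4$. Three disjoint copies of a network of degree one or two can be completed to degree three by adding measurements, so the same bound holds for those degrees. Thus $C(1-\varepsilon)\le3/4$.

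**Inputs of $G^*$ are recovered:** Fix $x$ and an index $(U,\Gamma)$. If the tag of $x$ lies outside $U$, the coordinate is revealed directly.

Otherwise, let $K$ be the set of inputs reachable from $x$ by steps between inputs with tags in $U$, through measurements with tag tuples in $\Gamma$. Distinctness of tags within distance $A$ forces $|K|\le|U|$. It also makes the tags distinct on all inputs of measurements meeting $K$. The outputs determine all coordinate differences within $K$. So the coordinate of $x$ is recovered if some measurement meeting $K$ has its tag tuple outside $\Gamma$.

Suppose there is no such measurement. The measurements of $G^*$ are distinct, so those meeting $K$ map injectively into $\Gamma$. Degrees equal three on both sides, so they exhaust the measurements of $\Gamma$ at each tag of $K$. Since $U$ is connected, the tags of $K$ cover $U$. The input carrying the root tag then has view $(U,\Gamma)$ and is not accepted, which is a contradiction.

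Hence $\Delta(G^*)\le\varepsilon/8$, and $C(\varepsilon)\ge1$. ∎

## IV. SOME RESULTS

**Pairwise measurements:** When $c=2$, the factors in (1) that involve different partners of $i$ are independent. So $\sum_iE_i$ splits into contributions from pairs of inputs and from measurements $(i,i)$. The supremum defining $\chi$ may therefore be restricted to disjoint unions of networks with at most two inputs.

**Noisy comparisons:** Let the inputs be uniform bits and $\Psi(z_1,z_2)=\mathbf 1\{z_1>z_2\}$. Flip the output with probability $\theta\in(0,1/2)$, and put $b=2\sqrt{\theta(1-\theta)}$. This model is identifiable and balanced.

A measurement on two distinct inputs is sensitive to each of them with probability $1/2$. When it is sensitive, its factor in (1) is at least $b$, with equality at $s=1/2$. Otherwise the factor is one, as it is for a measurement $(i,i)$. Jensen's inequality gives $\chi\le\log(1/b)$.

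In the network $\{(1,2),(2,1)\}$, exactly one measurement is sensitive to each input, whatever the value of the other. This attains the bound. Hence

$$C(D)\sim\bar C(D)\sim\frac{\log(1/b)}{\log(1/D)},\qquad\text{whereas}\qquad\chi_1=2\log\frac2{1+b}<\log4 .$$

Since $(1+b)^2>4b$, the designed networks strictly beat the random ensemble at every noise level in this range. At $\theta=10^{-3}$, we have $\chi\approx2.76$ and $\chi_1\approx1.26$. The ratio diverges as $\theta\to0$, which completes the proof of Theorem 1.1.

Short cycles are needed for this gain. A network whose factor graph has girth at least six has $\chi(G)=\chi_1$, so (5) limits it to that constant. This includes spatially coupled networks of such girth.

**Noisy pooling:** Let $P(1)=\pi\in(0,1)$ and let $\Psi$ be OR. Let the noise laws $W_0\ne W_1$ be strictly positive, and put $b=\min_s\sum_yW_0(y)^{1-s}W_1(y)^s$. This model is also identifiable and balanced.

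Each factor in (1) is increasing in the other inputs. By the Harris–FKG inequality, used as in [15], the expected product is at least the product of the expectations. Overlaps therefore do not help, and a single measurement on $j$ distinct inputs is optimal for some $j$:

$$\chi=\max_{1\le j\le c}\ -j\log\big(1-(1-b)(1-\pi)^{j-1}\big).$$

This is the lossy counterpart of the exact-recovery constant of [5].

**The formula printed in [1]:** We have compared our results with $C_{\rm rand}$ because a literal reading of that formula can exceed capacity. Take $c=1$, $P(1)=1/3$ and binary symmetric noise with $\theta=0.1$. Suppose $Z$ and $Z'$ both have law $P$, and $Y$ is generated from $Z$. The printed ratio is then

$$\frac{H(Y|Z')-H(Y|Z)}{H(Z'|Z)}.$$

As $\delta=\Pr(Z\ne Z')\to0$, its numerator is asymptotic to $\delta(1-2\theta)\log\frac{1-\theta}\theta$ and its denominator to $\delta\log(1/\delta)$. Away from $\delta=0$, the ratio is bounded below by a positive constant. This reading would give the constant $1.76$, while Theorem 1.1 gives $\chi=\log(1/0.6)\approx0.51$. The comparison with $C_{\rm rand}$ covers every valid version of the random-network bound.

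## REFERENCES

[1] B. Narayanaswamy, R. Negi and P. Khosla, "Robust lossy detection using sparse measurements: The regular case," *Proc. IEEE ISIT*, 2010.

[2] Y. Rachlin, R. Negi and P. Khosla, "The sensing capacity of sensor networks," arXiv:0901.2094.

[3] A. Coja-Oghlan, M. Hahn-Klimroth, P. Loick, N. Müller, K. Panagiotou and M. Pasch, "Inference and mutual information on random factor graphs," arXiv:2007.07494.

[4] S. Kumar, A. J. Young, N. Macris and H. D. Pfister, "Threshold saturation for spatially-coupled LDPC and LDGM codes on BMS channels," arXiv:1309.7543.

[5] L. Hintze, L. Krieg, O. Scheftelowitsch and H. Zhu, "Noisy linear group testing: Exact thresholds and efficient algorithms," preprint, 2024.

[6] E. Abbe and C. Sandon, "Community detection in general stochastic block models: Fundamental limits and efficient algorithms for recovery," *Proc. IEEE FOCS*, 2015.

[7] C. E. Shannon, R. G. Gallager and E. R. Berlekamp, "Lower bounds to error probability for coding on discrete memoryless channels, I and II," *Information and Control*, vol. 10, 1967.

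[8] L. Bowen, M. Chapman, A. Lubotzky and T. Vidick, "The Aldous–Lyons conjecture I: Subgroup tests," arXiv:2408.00110.

[9] L. Bowen, M. Chapman and T. Vidick, "The Aldous–Lyons conjecture II: Undecidability," arXiv:2501.00173.

[10] D. Elkouss and D. Pérez-García, "Memory effects can make the transmission capability of a communication channel uncomputable," *Nature Communications*, vol. 9, 2018.

[11] "The uncomputability of quantum capacity," arXiv:2612.19998.

[12] "The uncomputability of Gaussian network capacity," arXiv:2612.51166.

[13] H. Chernoff, "A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations," *Ann. Math. Statist.*, vol. 23, 1952.

[14] M. Morse and G. A. Hedlund, "Symbolic dynamics," *Amer. J. Math.*, vol. 60, 1938.

[15] M. Aldridge, "Individual testing is optimal for nonadaptive group testing in the linear regime," *IEEE Trans. Inf. Theory*, vol. 65, 2019.
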